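# Four Replicates Certify an Ensemble: Distribution-Free Intervals for Causal Outcomes Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal intervals for confounded causal outcomes hold for every outcome distribution, but they are wide. Intervals obtained by reweighting an ensemble of outcome models can be far shorter, but their guarantee requires the ensemble to be right. We show that both advantages are available once each treated unit supplies four outcomes. A single procedure then has finite-sample coverage with no assumption on the outcome models. It asymptotically matches the oracle that knows the true ensemble, whenever that ensemble lies in some identifiable family, known or not. Three outcomes are insufficient for essentially every ensemble with bounded likelihood ratios. For finite, Gaussian and Cauchy location ensembles, the procedure attains the best rate available to an analyst who is told the noise law. The main tool is a quartic upper bound on the absolute value that remains valid under signed ensemble weights.

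## 1 Introduction

An outcome varies because units differ, and also because it is random within a unit. When treatment is assigned to units, only the first kind of variation can be confounded. A sensitivity analysis that cannot separate the two must guard against both.

Caus-Modens (Marmarelis et al., 2023) makes this separation. It places the sensitivity model on an ensemble of outcome models and reweights the members. The reported intervals are shorter than conformal ones, by a large factor for Cauchy outcomes. Its guarantee, however, assumes that outcomes are generated by the ensemble, and its authors name misspecification as a limitation.

We ask whether data can take the place of that assumption. The answer depends on the number $k$ of outcomes seen per treated unit.

- For $k=1$, no improvement on the outcome-level sensitivity bound can be guaranteed.
- For $k\le3$, valid intervals can remain longer than the oracle's by a fixed amount, however many units are observed (Theorem 3).
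- For $k=4$, one distribution-free procedure reaches the oracle for every complete ensemble (Theorems 1 and 2).

The cost of distrusting a model is at most polynomial (Proposition 1). In the standard location families there is no cost in rate (Theorem 4).

### 1.1 Related Work

Yin et al. (2022) and Jin et al. (2023) give distribution-free intervals under the marginal sensitivity model (MSM) of Tan (2006). Dorn et al. (2021) obtain bounds that stay valid when an estimated quantile is wrong, and we use their dual formulation. Jun and Zincenko (2026) base a sensitivity analysis for average effects on an assumed finite mixture. Our calibration step follows Angelopoulos et al. (2021).

Replicates are known to reveal moments of a unit's error probability. Pairs give the second moment (Lee et al., 2023; Johnson et al., 2024). Groups of size $k$ give its distribution up to an error that vanishes only as $k\to\infty$ (Tian et al., 2017; Ahdritz et al., 2025). Here the error vanishes at $k=4$.

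The closest results concern identification. Vandermeulen and Scott (2019) show that groups of four determine a finite mixture with linearly independent components among all finite mixtures. The number four originates there, and Vandermeulen and Saitenmacher (2024) study the tightness of such counts. Hu and Schennach (2008) identify continuous latent models from three measurements within a class satisfying completeness, a condition that is generally untestable (Canay et al., 2013). We allow continuous ensembles, and our finite-sample guarantee holds whether or not completeness does.

The rate calculations adapt devices from Fan (1991), Chen (1995) and Cai and Low (2011).

### 1.2 Motivation

Worst-case miscoverage depends on $\mathbb E|Z|$, where $Z$ is a unit's unobserved miss probability minus a threshold. Two outcomes estimate $Z^2$ without bias, and
$$|Z|\le \frac{Z^2+\lambda^2}{2\lambda}\qquad(\lambda>0).$$
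Equality needs $\lambda=|Z|$, which differs between units.

A third outcome could vote for the ensemble member to which the unit belongs, and so choose $\lambda$. When members overlap, unbiased votes must take negative values, and negative votes break the inequality. We show that two independent signed votes restore it.

## 2 Approach

Fix a treatment level $t$ and write $I=\mathbf 1\{T=t\}$. For a probability law $\theta$, write $\theta(g)=\int g\,d\theta$.

**Assumption 1 (Replicated Potential Outcomes).** Units are i.i.d. Each has covariates $X\in\mathbb R^d$ and an outcome model $\Theta$, which may be any probability law on $\mathbb R$. Given $(X,I,\Theta)$, its potential outcomes $Y_1,Y_2,\dots$ under $t$ are i.i.d. from $\Theta$. For each of $n$ units we observe $(X,I)$, and also $Y_1,\dots,Y_k$ if $I=1$.

**Example 1.** The assumption holds by design when members of a treated cluster are sampled with replacement, or when a language model is queried independently with the same prompt. By de Finetti's theorem, it holds whenever the infinite outcome sequence is exchangeable given $(X,I)$.

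**Assumption 2 (Bounded Weights).** Known functions $\underline w,\overline w$ and a constant $K$ satisfy
$$1\le \underline w(X)\le \frac1{\mathbb P(I=1\mid X,\Theta)}\le \overline w(X)\le K .$$

Let $e(x)=\mathbb P(I=1\mid X=x)$. Put $\underline\omega=e\underline w$, $\overline\omega=e\overline w$ and $\beta=(1-\underline\omega)/(\overline\omega-\underline\omega)$.

**Example 2.** The MSM gives $\underline\omega=e+(1-e)/\Gamma$, $\overline\omega=e+\Gamma(1-e)$ and $\beta=1/(1+\Gamma)$.

The *true ensemble* $\Pi_x$ is the law of $\Theta$ given $X=x$ and $I=1$. For a prediction set $C(x)$, a unit's miss probability is $M=\Theta(\mathbb R\setminus C(X))$.

**Definition 1 (Oracle Risk).**
$$R(C)=\sup\big\{\mathbb E[IwM]:\ \underline w(X)\le w(X,\Theta)\le\overline w(X),\ \ \mathbb E[Iw\mid X]=1\big\}.\tag{1}$$

The true miscoverage $\mathbb EM$ is at most $R(C)$. Conversely, every admissible $w$ arises in a population with the same true ensemble and data distribution: give $(X,\Theta)$ the law $w\,\mathbb P(dx,d\theta,I=1)$ and treat with probability $1/w$.

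Thus $R(C)\le\alpha$ is the exact requirement for an oracle that knows $\Pi_x$. Caus-Modens run on $\Pi_x$ returns one set that meets it. With $w_\pm=(\overline w\pm\underline w)/2$, the dual form is
$$R(C)=\min_{\tau:\mathbb R^d\to[0,1]}\mathbb E\big[\tau(X)+I(w_+Z+w_-|Z|)\big],\qquad Z=M-\tau(X).\tag{2}$$

A procedure is *valid* if, in every population satisfying both assumptions, its miscoverage for a new unit is at most $\alpha\in(0,1)$ with probability at least $1-\delta$ over the data.

### 2.1 Sensitivity Analysis via Certificates

A *certificate* for $C$ consists of:

- a threshold $\tau(x)\in[0,1]$;
- scales $\lambda_1,\dots,\lambda_m\in[\lambda_{\min},1]$, possibly depending on $x$, with $\lambda_{\min}>0$;
- bounded real-valued votes $g_j(x,y)$ with $\sum_jg_j\equiv1$.

With $z_a=\mathbf 1\{Y_a\notin C(X)\}-\tau(X)$, its observable loss is
$$\ell=\tau(X)+I\Big[w_+z_3+w_-\sum_{i,j}g_i(X,Y_1)\,g_j(X,Y_2)\,\frac{z_3z_4+\lambda_i\lambda_j}{\lambda_i+\lambda_j}\Big].\tag{3}$$
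If $B=\sup\sum_j|g_j|$, then $|\ell|\le b:=3KB^2/\lambda_{\min}$.

This certificate has order one. At order $r\ge0$, each vote is a function of $r$ outcomes, and two disjoint blocks replace $Y_1$ and $Y_2$. Such a certificate uses $2r+2$ outcomes.

Before seeing the calibration data, fix a countable list of certificates with weights $\nu>0$ summing to at most one. Algorithm 1 accepts $C$ if one of its certificates satisfies
$$\frac1n\sum_{i=1}^n\ell^{(i)}+b\sqrt{\frac{2\log(1/(\delta\nu))}{n}}\le\alpha,\tag{4}$$
and returns the smallest accepted set. We call the second term the *margin*.

A trained ensemble with linearly independent members $\theta_j$ supplies a natural certificate. Choose votes with $\theta_i(g_j)=\mathbf 1\{i=j\}$, and let $\lambda_j$ be member $j$'s value of $|Z|$, floored at $\lambda_{\min}$.

For the theory we also use a *universal list*. Given countably many candidate sets, it contains all their certificates with $2r+2\le k$, dyadic rational scales, and dyadic step functions $\tau,g_j$. Such functions take dyadic values on finitely many dyadic boxes and one dyadic value elsewhere. The weights are $\nu=2^{-\text{length}}$ in a prefix-free binary encoding of these numbers. A certificate described by $J$ numbers of $O(\log n)$ digits has $\log(1/\nu)=O(J\log n)$.

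## 3 Estimation Properties

The results rest on one inequality. Its positivity is that of the Cauchy matrix, which also underlies the operator monotonicity of the square root (Löwner, 1934). Proofs are in Appendix B.

**Lemma 1 (Signed Votes).** Let $\lambda_j>0$, and let $G_j$ be real numbers with $\sum_jG_j=1$. For every real $z$,
$$\sum_{i,j}G_iG_j\frac{z^2+\lambda_i\lambda_j}{\lambda_i+\lambda_j}=|z|+\Delta(z,G),$$
where
$$\Delta(z,G)=\int_0^\infty\Big(\sum_jG_j(|z|-\lambda_j)e^{-\lambda_js}\Big)^2ds\ \ge 0 .$$

**Theorem 1 (Distribution-Free Validity).** Under Assumptions 1 and 2, for every $n$ and every list, with probability at least $1-\delta$ all accepted sets satisfy $R(C)\le\alpha$. In particular, Algorithm 1 is valid, and its marginal coverage is at least $1-\alpha-\delta$.

A wrong ensemble can therefore cost length, but not coverage. Tightness uses the following condition.

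**Definition 2 (Completeness).** The true ensemble is *$r$-complete* if, for almost every $x$, no nonzero $\phi\in L^2(\Pi_x)$ satisfies $\int\phi(\theta)\,\theta^{\otimes r}\,\Pi_x(d\theta)=0$. *Complete* means 1-complete.

Any ensemble supported on a family with identifiable mixtures is complete. Otherwise the normalized positive and negative parts of $\phi\,\Pi_x$ would give the same mixture. This covers linearly independent finite families and all location families with nonvanishing characteristic function. Gaussian ensembles with varying means and variances are 2-complete, by uniqueness of Laplace transforms.

**Theorem 2 (Four Replicates Reach the Oracle).** Run Algorithm 1 with the universal list and $\delta=1/n$. A candidate $C$ is accepted with probability tending to one in each of these cases:

1. $k\ge4$, the true ensemble is complete, and $R(C)<\alpha$;
2. more generally, $k\ge2r+2$, the true ensemble is $r$-complete, and $R(C)<\alpha$;
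3. $k\ge2$, the true ensemble is arbitrary, and $R(C)<\alpha-K/(k-1)$.

In the first two cases, the output is asymptotically no larger than any candidate that strictly meets the oracle's requirement. The algorithm is not told the family, which may change with $x$.

**Corollary 1 (Determinacy).** Suppose there are no covariates and $\Pi$ is complete. Then no other law on probability measures, complete or not, gives the same distribution of $(Y_1,\dots,Y_4)$.

Fewer replicates do not suffice. When $k=1$, replacing $\Theta$ by the point mass at $Y_1$ leaves the data unchanged and turns (1) into the outcome-level sensitivity bound. An obstruction persists through $k=3$.

**Theorem 3 (Three Replicates Do Not).** Suppose there are no covariates and $\underline\omega<1<\overline\omega$. Suppose that, for some $\Lambda<\infty$, any two members of the true ensemble satisfy $\theta\le\Lambda\theta'$. Let $C$ be any set for which $M$ is nonconstant under $\Pi$ and has a unique $(1-\beta)$-quantile.

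Then another population satisfies both assumptions, has the same data distribution for $k\le3$, and gives $C$ a miscoverage strictly above $R(C)$.

For example, take Cauchy members whose locations have a bounded interval as support, and candidates $(-\infty,q]$. Let $q^*$ be the oracle endpoint. With four replicates, $\hat q\to q^*$ in probability. With three, every valid procedure has $\hat q>q^*+c$ with probability at least $1-\delta$, for some $c>0$ independent of $n$.

We next compare with an analyst who trusts a correct model.

**Proposition 1 (Polynomial Cost for Every Model).** Suppose there are no covariates. Fix $C$ and a dominated family $\mathcal F$. Suppose that each $\mathbb E_\Pi|M-\tau|$, $\tau\in[0,1]$, can be estimated within $\varepsilon\le1$ from $n_0$ unreplicated outcomes, with probability at least $3/4$ under every mixture over $\mathcal F$.

Then each $\tau$ has an order-one certificate with $b=O(Kn_0^2\varepsilon^{-5/3})$ and $\Delta=O(\varepsilon^{1/3})$ at every $\theta\in\mathcal F$, where $G_j=\theta(g_j)$. The constants are absolute.

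A grid of thresholds therefore certifies $R(C)$ within $O(K\varepsilon^{1/3})$ from polynomially many units in $n_0/\varepsilon$. In the standard families, nothing is lost in rate.

**Theorem 4 (Optimal Rates).** Fix $k\ge4$ and $\delta=1/n$. Suppose there are no covariates and $\underline\omega<1<\overline\omega$. Among treated units, let $\Theta$ be a standard Gaussian or Cauchy law shifted by $U$. Let $q^*$ solve $R((-\infty,q^*])=\alpha$, and define $\epsilon_n$ as follows.

| Law of $U$ | Noise | $\epsilon_n$ |
|---|---|---|
| Finite support, with $\mathbb P(U>u)\ne\beta$ for all $u$ | Either | $(\log n/n)^{1/4}$ |
| Density between $c(1+\lvert u\rvert)^{-p}$ and $c'(1+\lvert u\rvert)^{-2}$, for some $c,c',p>0$ | Cauchy | $(\log n)^{-2}$ |
| The same | Gaussian | $(\log n)^{-1}$ |

There are constants $c_1,c_2>0$ such that, for all large $n$:

1. Algorithm 1, with the universal list over dyadic half-lines, has $q^*\le\hat q\le q^*+c_1\epsilon_n$ with probability at least $1-2/n$.
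2. Every procedure returning a half-line $(-\infty,\hat q]$ that is valid merely over location mixtures of the known noise law has $\hat q\ge q^*+c_2\epsilon_n$ with probability at least $1/2$.

## 4 Analytic Evaluations

### 4.1 A Two-Member Ensemble

Take the MSM with $e=1/2$ and $\Gamma=9$, so that $\underline\omega=5/9$ and $\overline\omega=5$. Let two equally likely members have miss probabilities $\mu/2$ and $3\mu/2$, with $\mu\le1/10$. The limiting bounds on miscoverage are:

| Outcomes per unit | Method | Bound |
|---|---|---|
| 1 | Outcome-level MSM | $5\mu$ |
| 2 | Order-zero certificate | $5\mu/3$ |
| 4 | Order-one certificate, equal to the oracle | $11\mu/9$ |

The middle entry is $\mu+\sqrt{(\overline\omega-1)(1-\underline\omega)\operatorname{Var}M}$. It comes from replacing $\mathbb E_\Pi|Z|$ by $(\mathbb E_\Pi Z^2)^{1/2}$ in (2).

### 4.2 Cauchy Outcomes

Let the members be standard Cauchy laws with bounded locations, and take $C=[-q,q]$. As $q\to\infty$, $M\sim2/(\pi q)$ uniformly over members. As $\alpha\to0$, the oracle half-width is therefore asymptotic to $2/(\pi\alpha)$, while the outcome-level bound requires $2\overline\omega/(\pi\alpha)$.

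Marmarelis et al. report a gap of this kind in their heavy-tailed benchmark. Theorems 1 and 2 show that, with replicates, the whole factor $\overline\omega$ can be gained without assuming that the noise is Cauchy.

## 5 Discussion

**Limitations.** The method needs conditionally independent replicates and correct weight bounds. Coverage is averaged over covariates. The universal list is not computationally efficient, so in practice one would use a short list built from a trained ensemble. For fixed $C,\tau,\lambda$, the expected loss is a convex quadratic in the votes. We report no experiments.

Theorem 4 treats one-sided intervals without covariates. Theorem 3 does not cover Gaussian members, whose likelihood ratios are unbounded.

**Conclusion.** The tightness of a modulated ensemble need not rest on trust in that ensemble. Four outcomes per unit certify it for every identifiable family, and in general four are necessary.

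## Appendix A. Algorithm

**Algorithm 1 (Certified Modulation).**

*Input:* calibration units, weight bounds, levels $\alpha$ and $\delta$, a weighted list of certificates, and a fixed measure of set size.

1. For each certificate, average the loss (3) over the units.
2. Accept its set if (4) holds.
3. Return the smallest accepted set, or $\mathbb R$ if there is none.

Since $\ell\ge-b$ and $b\ge1$, acceptance requires $\nu\ge e^{-2n}$. Only finitely many certificates need checking.

## Appendix B. Proofs

**Proof of (2).** For admissible $w$ and any $\tau$,
$$\mathbb E[IwM]=\mathbb E[\tau+IwZ]\le\mathbb E[\tau+I(w_+Z+w_-|Z|)].$$
Where $\underline w=\overline w$, the integrands agree. Elsewhere, choose $\tau(x)$ with $\Pi_x(M>\tau)\le\beta\le\Pi_x(M\ge\tau)$. Put $w=\overline w$ on $\{Z>0\}$ and $w=\underline w$ on $\{Z<0\}$. An intermediate value on $\{Z=0\}$ gives $\mathbb E[Iw\mid X]=1$, and equality holds. ∎

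**Proof of Lemma 1.** Expanding the square gives
$$\Delta=\sum_{i,j}G_iG_j\frac{(|z|-\lambda_i)(|z|-\lambda_j)}{\lambda_i+\lambda_j}=\sum_{i,j}G_iG_j\Big(\frac{z^2+\lambda_i\lambda_j}{\lambda_i+\lambda_j}-|z|\Big).$$
Now use $\sum_jG_j=1$. ∎

We record two consequences for $|z|\le1$ and $\lambda_j\le1$. The integral defining $\Delta$ makes $\sqrt\Delta$ a seminorm in $G\in\mathbb R^m$, bounded by $\|G\|_1/\sqrt{2\lambda_{\min}}$. Hence
$$\Delta(z,G)\le2\Delta(z,G^\circ)+\|G-G^\circ\|_1^2/\lambda_{\min}.\tag{5}$$
If $\lambda_{\min}\ge\eta$ and $G^\circ$ is a probability vector supported on scales within $\eta$ of $|z|$, then
$$\Delta(z,G^\circ)\le\eta/2.\tag{6}$$

**Proof of Theorem 1.** Let $G_j=\Theta^{\otimes r}(g_j(X,\cdot))$. Given $(X,I,\Theta)$, the two votes and $z_3,z_4$ are independent, with means $G_i,G_j,Z,Z$. By Lemma 1 and (2),
$$\mathbb E\ell=\mathbb E[\tau+I(w_+Z+w_-|Z|)]+\mathbb E[Iw_-\Delta(Z,G)]\ \ge R(C).\tag{7}$$
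By Hoeffding's inequality, the left side of (4) falls below $\mathbb E\ell$ with probability at most $\delta\nu$. Sum over the list. ∎

**Proof of Theorem 2.** The margin of a fixed certificate tends to zero. By the law of large numbers, it suffices to find a listed certificate with $\mathbb E\ell<\alpha$. The objective in (2) is Lipschitz in $\tau$ for the $L^1$ norm, so a dyadic step function $\tau$ brings it arbitrarily close to $R(C)$. It remains to control the last term of (7).

*Cases 1 and 2.* We claim that the functions $\Theta^{\otimes r}(g(X,\cdot))$, with $g$ a dyadic step function, are dense in $L^2$ of the treated law of $(X,\Theta)$. Their closure is a linear subspace. If $\phi$ is orthogonal to it, the signed measure
$$A\times A'\mapsto\mathbb E\big[\phi(X,\Theta)\,\mathbf 1\{X\in A\}\,\Theta^{\otimes r}(A')\mid I=1\big]$$
vanishes on dyadic boxes, and so vanishes identically. There are countably many dyadic boxes $A'$. Thus $\int\phi(x,\theta)\theta^{\otimes r}\Pi_x(d\theta)=0$ for almost every $x$, and $r$-completeness gives $\phi=0$.

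Let $m$ be a power of two, $\eta=1/m$ and $\lambda_j=j\eta$. Let $G_j^\circ$ indicate that $\lambda_j$ is the smallest scale at least $|Z|$. For $j\ge2$, choose $g_j$ so that $G_j$ approximates $G_j^\circ$ in $L^2$, and set $g_1=1-\sum_{j\ge2}g_j$. By (5) and (6), we can achieve $\mathbb E[\Delta\mid I=1]\le2\eta$. This is arbitrarily small.

*Case 3.* Apply Lemma 2 below with $m=\lfloor(k+2)/4\rfloor$. Each $L_j(Z)$ has degree at most $r=2m-2$, and $2r+2\le k$. Replacing powers of $Z$ by products of distinct $z_a$ gives votes that sum to one and have $G_j=L_j(Z)$. The last term of (7) is then at most $K/(4m)\le K/(k-1)$. Approximating the scales by dyadic numbers, and the votes in $L^2$ by step functions, changes $\mathbb E\ell$ arbitrarily little. ∎

**Lemma 2 (Chebyshev Scales).** Let $N=2m$, and let $\lambda_1,\dots,\lambda_m$ be the positive zeros of the Chebyshev polynomial $T_N$. Let $L_j$ be the even polynomial of degree at most $N-2$ with $L_j(\lambda_i)=\mathbf 1\{i=j\}$. Then $\sum_jL_j=1$ and $\lambda_{\min}\ge1/N$. For $|z|\le1$ and an absolute constant $c$,
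$$|L_j(z)|\le4,\qquad \Delta(z,L(z))\le\min\Big\{\frac1N,\frac{c}{N^3z^2}\Big\}.$$

*Proof.* Interpolation reproduces constants, and $\lambda_{\min}=\sin(\pi/(2N))\ge1/N$. The Lagrange polynomial at a zero $\lambda$ of $T_N$ is
$$N^{-1}\Big[1+2\sum_{i=1}^{N-1}T_i(\lambda)T_i(z)\Big],$$
which is bounded by 2. Each $L_j$ is a sum of two of these.

Put $a_s(z)=s^2/(s^2+z^2)$ and $A_s=\sum_jG_ja_s(\lambda_j)$. We use the elementary integral
$$\frac2\pi\int_0^\infty\frac{\lambda_i^2\lambda_j^2+z^2s^2}{(s^2+\lambda_i^2)(s^2+\lambda_j^2)}\,ds=\frac{z^2+\lambda_i\lambda_j}{\lambda_i+\lambda_j}.$$
It shows that the double sum in Lemma 1 equals $\frac2\pi\int_0^\infty[(1-A_s)^2+A_s^2z^2/s^2]\,ds$. This integrand equals $1-a_s(z)+(A_s-a_s(z))^2/a_s(z)$, and $\frac2\pi\int_0^\infty(1-a_s(z))\,ds=|z|$. Hence
$$\Delta=\frac2\pi\int_0^\infty\frac{(A_s-a_s(z))^2}{a_s(z)}\,ds .$$

Take $G=L(z)$. The polynomial $s^2-(s^2+z^2)A_s(z)$ has degree at most $N$, vanishes at the zeros of $T_N$, and equals $s^2$ at $z=\mathrm is$. Therefore $a_s-A_s=a_sT_N(z)/T_N(\mathrm is)$.

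Substitute $s=\sinh v$, so that $|T_N(\mathrm is)|=\cosh Nv$. Then
$$\Delta\le\frac2\pi\int_0^\infty\min\Big\{1,\frac{\sinh^2v}{z^2}\Big\}\frac{\cosh v}{\cosh^2Nv}\,dv .$$
The first bound follows from $\cosh v\le\cosh Nv$. The second follows from $\sinh v\le(2/N)\sinh(Nv/2)$ and $\cosh v\le\cosh(Nv/2)$, after rescaling $v$ by $N$. ∎

**Proof of Corollary 1.** Let $\Pi'$ give the same law of four outcomes. Put $M=\Theta(h)$ for a measurable $h:\mathbb R\to[0,1]$.

The proof of Theorem 2 expresses $\mathbb E_\Pi|M-\tau|$ as an infimum of expectations of functions of four outcomes. By Lemma 1, each of these expectations is at least $\mathbb E_{\Pi'}|M-\tau|$. So $\mathbb E_{\Pi'}|M-\tau|\le\mathbb E_\Pi|M-\tau|$ for all $\tau\in[0,1]$.

Both sides are continuous in $\tau$ and integrate to the common value $\mathbb E[M^2-M+1/2]$. They are therefore equal, and differentiation shows that $M$ has the same law under $\Pi$ and $\Pi'$. Rescaling extends this to every bounded $h$. The Cramér–Wold theorem gives $\Pi'=\Pi$. ∎

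**Proof of Theorem 3.** Work under the treated law, and let $\tau$ be the quantile. Attach a mark $J\in\{0,1\}$ to each unit, with $J=1$ on $\{M>\tau\}$, $J=0$ on $\{M<\tau\}$, and $\mathbb EJ=\beta$. By the proof of (2),
$$R(C)=\underline\omega\,\mathbb EM+(\overline\omega-\underline\omega)\,\mathbb E[JM].\tag{8}$$

Choose $a>0$ with $\mathbb P(|M-\tau|\ge a)>0$. Let $\varepsilon>0$ be small, with $\varepsilon^2<a/2$. Both marks occur with positive probability on $\{|M-\tau|\le\varepsilon^2\}$, since otherwise the quantile would not be unique. For some $\zeta>0$, we can therefore extract two parts of the law of $(\Theta,J)$, each of mass $\zeta$:

- a near part, with $|M-\tau|\le\varepsilon^2$ and half its mass on each mark;
- a far part, with $|M-\tau|\ge a$.

Draw $\theta$ and $\theta'$ independently from the normalized near and far parts, and set
$$\theta_s=\tfrac12(\theta+\theta')+\tfrac s2(\theta-\theta').$$
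Together, the two parts are $2\zeta$ times the law of $\theta_S$ for a fair sign $S$.

Replace $S$ by $S\sqrt{1+\varepsilon S'}$, where $S'$ is an independent fair sign. For small $\varepsilon$, the likelihood-ratio bound keeps every resulting $\theta_s$ a probability law. The first three moments of $s$ remain $0,1,0$, and $\theta_s^{\otimes3}$ is a cubic in $s$. Hence the law of three outcomes is unchanged, and so is $\mathbb EM$.

Let $D=M(\theta)-M(\theta')$, so that $|D|\ge a/2$. We assign marks on the two branches as follows.

- On $S=-1$, keep the old mark. The conditional mean of $JM$ changes by $O(\varepsilon^2)$.
- On $S=1$, use the new mark $\mathbf 1\{S'D>0\}$, which still has mean $1/2$. The conditional mean of $JM$ goes from $\tau/2+O(\varepsilon^2)$ to $\tau/2+\varepsilon\,\mathbb E|D|/8+O(\varepsilon^2)$.

All these constants are absolute. Thus $\mathbb EJ=\beta$ still holds, while $\mathbb E[JM]$ rises by at least $\zeta(a\varepsilon/16-O(\varepsilon^2))>0$.

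The weight $w=\underline w+(\overline w-\underline w)\mathbb E[J\mid\Theta]$ is admissible for the new ensemble. The population realizing it has miscoverage equal to the new right side of (8), which exceeds $R(C)$. ∎

**Proof of Proposition 1.** Fix $\tau'\in[0,1]$ and let $\psi(\theta)=|M(\theta)-\tau'|$. Suppose two mixtures have outcome laws within $1/(4n_0)$ in total variation. Their samples are then within $1/4$, so the estimator's two success events overlap. Their means of $\psi$ therefore differ by at most $2\varepsilon$.

Subdivide the segment between any two mixtures, and rescale. For every finitely supported signed measure $\mu$ on $\mathcal F$ of total mass zero, this gives
$$|\mu(\psi)|\le\varepsilon\|\mu\|_1+4n_0\varepsilon\Big\|\int\theta\,d\mu\Big\|_1 .$$
Apply the Hahn–Banach theorem to the subspace $\{(\mu,\int\theta\,d\mu)\}$ of $\ell^1(\mathcal F)\oplus L^1$. It yields $h$ with $\|h\|_\infty\le4n_0\varepsilon$ such that $\psi(\theta)-\theta(h)$ stays within $\varepsilon$ of a constant. Absorbing that constant gives $\|h\|_\infty\le10n_0$ and $|\psi(\theta)-\theta(h)|\le\varepsilon$ on $\mathcal F$.

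Take $m=\lceil\varepsilon^{-1/3}\rceil$, $\eta=1/m$ and $\lambda_j=j\eta$. Let $G_j^\circ$ be the weights of linear interpolation of $|Z|$ on this grid, with $G_1^\circ=1$ when $|Z|\le\eta$. Each is an affine function of $M$ plus at most six terms $|M-\tau'|$, with coefficients at most $1/\eta$ in absolute value.

There are therefore votes $g_j$, $j\ge2$, of size $O(n_0/\eta)$ with $|G_j-G_j^\circ|\le6\varepsilon/\eta$. Set $g_1=1-\sum_{j\ge2}g_j$. Then $B=O(n_0/\eta^2)$, which gives the bound on $b$. By (5) and (6),
$$\Delta\le\eta+144\,\varepsilon^2/\eta^5=O(\varepsilon^{1/3}).\qquad∎$$

For Theorem 4 we use the standard inequality $\|\varphi\|_1\lesssim\|\hat\varphi\|_2+\|\hat\varphi'\|_2$, which follows from Cauchy–Schwarz and Plancherel.

**Lemma 3 (High Frequencies).** Let $\hat\rho$ be smooth and supported in $\{1\le|\xi|\le4\}$, and put $\rho_H(u)=H\rho(Hu)$. If $\psi$ is analytic and bounded by $A$ on $\{|\operatorname{Im}u|\le v\}$, then
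$$\|\psi*\rho_H\|_\infty\le c_\rho Ae^{-vH/2}.$$

*Proof.* The positive-frequency part $\rho^+$ is entire and decays rapidly along horizontal strips. The function $\rho^+(\cdot+\mathrm is)$ has Fourier transform $e^{-s\xi}\hat\rho^+(\xi)$, so its $L^1$ norm is $O((1+s)e^{-s})$. In $\int\psi(u-y)\rho_H^+(y)\,dy$, shift the contour up by $v$ and take $s=vH$. For the negative frequencies, shift it down. ∎

**Proof of Theorem 4.** Let $F$ and $f$ be the noise distribution function and density. Put $\kappa=2$ for Gaussian noise and $\kappa=1$ for Cauchy noise. Write $R(q)$ for the oracle risk of $(-\infty,q]$, and let $u_0$ be the $(1-\beta)$-quantile of $U$.

Since $M=F(U-q)$ increases in $U$,
$$R(q)=\mathbb E_\Pi[\omega^*(U)F(U-q)].$$
Here $\omega^*$ equals $\overline\omega$ above $u_0$ and $\underline\omega$ below it, has mean one, and does not depend on $q$. So $R$ is 1-Lipschitz and has a continuous, strictly negative derivative. The optimal threshold is $\tau=F(u_0-q)$.

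*Upper bounds.* Consider dyadic $q$ with $O(\log n)$ digits and $|q-q^*|\le1$. It suffices to construct, uniformly in such $q$, a certificate whose margin and $\mathbb E_\Pi\Delta$ are $O(\epsilon_n)$. Indeed, take $q-q^*$ to be a large multiple of $\epsilon_n$. By (7) and Hoeffding's inequality, $q$ is accepted with probability at least $1-1/n$. Theorem 1 gives $\hat q\ge q^*$ with the same probability.

In both constructions below, $\ell$ is Lipschitz in the threshold, scales and vote values, with a constant polynomial in $n$. Rounding them to $O(\log n)$ digits, while keeping $\sum_jg_j=1$, changes $\mathbb E\ell$ by $O(1/n)$.

*Upper bound, finite support.* The members $\theta_1,\dots,\theta_m$ are linearly independent. Hence the vectors $(\theta_i(A))_{i\le m}$, over dyadic intervals $A$, span $\mathbb R^m$. Choose fixed step functions with $\theta_i(g_j)=\mathbf 1\{i=j\}$ for $j\ge2$. Then $g_1=1-\sum_{j\ge2}g_j$ has the same property.

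Set $\lambda_j=\max\{|Z(\theta_j)|,\epsilon_n\}$. By (6), $\Delta\le\epsilon_n/2$. The margin is $O(\epsilon_n^{-1}\sqrt{\log n/n})=O(\epsilon_n)$.

*Upper bound, continuous $U$.* Use the scales of Lemma 2, and let $\psi_j(u)=L_j(F(u-q)-\tau)$. We have $|Z|\gtrsim\min\{|U-u_0|,1\}$, and $U$ has a bounded density. Thus $\mathbb P(|Z|\le s)=O(s)$, and Lemma 2 gives
$$\mathbb E_\Pi\Delta(Z,L(Z))=O(N^{-2}).\tag{9}$$

On the strip $|\operatorname{Im}u|\le1/2$, $F$ is analytic and $|f|\le1$, so $|F(u-q)-\tau|\le3/2$. Bernstein's growth inequality says that a polynomial of degree at most $N$, bounded by 1 on $[-1,1]$, is at most $(|z|+\sqrt{|z|^2+1})^N$ in modulus at complex $z$. Hence $|\psi_j|\le4^{N+1}$ on the strip.

Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define
$$\hat V_H(\xi)=\chi(\xi/H),\qquad \hat D_H=\hat V_H/\hat f,\qquad g_j=\psi_j*D_H,\qquad H=12N.$$
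Then $\sum_jg_j=1$ and $\Theta(g_j)=(\psi_j*V_H)(U)$. Apply Lemma 3 with $\rho=V_2-V_1$ at the scales $H,2H,4H,\dots$ and sum:
$$\|\psi_j-\psi_j*V_H\|_\infty=O(4^Ne^{-H/4})=O(e^{-N}).$$

The Fourier inequality above gives $\|D_H\|_1+\|D_H'\|_1\le e^{O(N^\kappa)}$. We can therefore choose an even $N\asymp(\log n)^{1/\kappa}$ such that $\|g_j\|_\infty+\|g_j'\|_\infty\le n^{0.01}$.

For $j\ge2$, replace $g_j$ by a step function with mesh of order $n^{-0.05}$ on an interval of radius of order $n^{0.1}$, and zero outside. Adjust $g_1$ to keep the sum equal to one. Treated outcomes satisfy $\mathbb P(|Y|>y)=O(1/y)$, so this changes each $G_j$, $j\ge2$, by $O(n^{-0.04})$ in $L^2$. By (5) and (9),
$$\mathbb E_\Pi\Delta=O\big(N^{-2}+N^3(e^{-2N}+n^{-0.08})\big)=O(\epsilon_n).$$
Finally, $b=O(N^3n^{0.02})$ and $\log(1/\nu)=O(Nn^{0.15}\log n)$. The margin is thus $O(n^{-1/3})$.

*Lower bounds.* We construct another law of $U$ whose oracle risk satisfies $\tilde R(q^*)\ge\alpha+2c_2\epsilon_n$. In the population realizing its worst-case weight, every $q\le q^*+c_2\epsilon_n$ undercovers. Validity then forces $\tilde{\mathbb P}(E)\le1/n$ for the event $E=\{\hat q\le q^*+c_2\epsilon_n\}$. It remains to show that $\mathbb P(E)\le1/2$.

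*Lower bound, finite support.* Split the atom $u_0$ equally between $u_0\pm h$. The risk at $q^*$ rises by
$$(\overline\omega-\underline\omega)\min\{\beta-\mathbb P(U>u_0),\ \mathbb P(U\ge u_0)-\beta\}\,f(u_0-q^*)\,h+O(h^2),$$
and the minimum is positive by hypothesis.

Let $Q$ be the likelihood ratio of $k$ outcomes from the split atom to $k$ outcomes from the original atom. For Cauchy noise, $Q=1+O(h^2)$ uniformly. For Gaussian noise, $Q\ge e^{-kh^2/2}$ and $\mathbb E(Q-1)^2=\cosh(kh^2)-1$. In both cases $\mathbb E[(Q-1)^2/Q]=O(h^4)$. By convexity, the full samples satisfy $\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=O(nh^4)$.

Take $h$ to be a small multiple of $\epsilon_n$, so that this divergence is at most $\frac14\log n$. Data processing gives $\mathbb P(E)\log n-\log2\le\frac14\log n$, which suffices.

*Lower bound, continuous $U$.* Let $\hat\sigma\ge0$ be smooth, even, nonzero and supported in $\{1\le|\xi|\le4\}$. Put $\rho=\sigma''$. Then $\rho$ is even, and
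$$\int_0^\infty\rho=0,\qquad\int_0^\infty u\rho(u)\,du=\sigma(0)>0.$$

Add $c_0\rho(H(u-u_0))$ to the density of $U$. Since $\rho$ decays faster than every power, the result is a density for a small fixed $c_0$ and all $H\ge1$. The mass on each side of $u_0$ is unchanged, so $\omega^*$ remains optimal. A Taylor expansion of $F$ gives
$$\tilde R(q^*)-\alpha=c_0(\overline\omega-\underline\omega)f(u_0-q^*)\sigma(0)H^{-2}+O(H^{-3}).$$

For a measurable $A\subset\mathbb R^k$, consider $\psi(u)=\int_A\prod_{a\le k}f(y_a-u)\,dy$.

- For Gaussian noise, $\psi$ is entire and bounded by $e^{kv^2/2}$ on $|\operatorname{Im}u|\le v$. Take $v=H/(2k)$.
- For Cauchy noise, $\psi$ is analytic and bounded by $(4/3)^k$ on $|\operatorname{Im}u|\le1/2$. Take $v=1/2$.

By Lemma 3, the data laws of one unit differ in total variation by $O(e^{-cH^\kappa})$ for some $c>0$. Take $H$ to be a large multiple of $(\log n)^{1/\kappa}$, so that this distance is at most $n^{-2}$. Then $H^{-2}\asymp\epsilon_n$ and $\mathbb P(E)\le2/n$. ∎
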